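\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\A}{\mathcal A}
\newcommand{\C}{\mathcal C}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\ve}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Go}{\mathrm{Go}}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{Payoff-based Learning of Potential Maximizers at the Optimal Rate with Noisy Utilities and Three Rounds of Recall}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how fast $n$ sensors can learn a potential maximizer of a constrained potential game when each sees only noisy values of its own utility. We first give a rule that uses a sensor's last three actions and readings, and under which the joint action in round $k$ is nonoptimal with probability at most $k^{-1/n+o(1)}$. The exponent does not depend on the utilities, the action constraints or the noise, which may be correlated in time and needs only a finite mean. We then prove that no payoff-based rule, whatever its memory, has a better worst-case exponent. Finally, we show that three rounds are needed. With two rounds, convergence is still achievable in every game, but the exponent can be forced arbitrarily close to zero. With one round, convergence cannot be guaranteed. These results strengthen the convergence theorem of Hatanaka, Wasa and Fujita, which assumes exact, suitably scaled utilities and gives no rate.
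\end{abstract}

\section{Introduction}

A camera network that monitors a large area must choose its viewing directions without a model of the scene. Three features make this difficult: (i) the value of an action is revealed only after it is executed, (ii) a camera can move only to nearby settings in one round, and (iii) the value extracted from an image fluctuates with the environment.

Hatanaka, Wasa and Fujita \cite{HWF} treat (i) and (ii) by modeling the task as a constrained potential game. Their algorithm PIPIP, which also appears in \cite{GHF}, uses the round counter and a sensor's last two actions and utilities. Their main result \cite[Theorem 2]{HWF} is that the joint action converges in probability to the potential maximizers. It requires exact utilities whose unilateral differences are below $1/2$. The exploration rate is $k^{-1/(n(D+1))}$, where $D$ is the largest diameter of a sensor's action graph. No convergence rate is given, and when the maximizer is unique, exploration alone limits the exponent to $1/(n(D+1))$.

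This paper allows (iii), removes the scaling condition, and shows that the best exponent one can guarantee is $1/n$. We attain it by abandoning annealing. The counter lists guesses about improving joint moves, and sensors occasionally wake up to test the current guess. A sensor that finds the guess wrong withdraws, and its absence makes the guess wrong for another sensor. A move is therefore made by the whole group or by nobody, without any message being sent.

\subsection*{Related Works and Contributions}

PIPIP builds on the payoff-based rules of Marden and Shamma \cite{MS} and Zhu and Mart\'inez \cite{ZM}. Maddux, Ouhamma and Kamgarpour \cite{MOK} give finite-time bounds for log-linear learning in general potential games, including small bounded corruptions of the utilities. One player revises at a time, and the exponent for exact optimality is proportional to the gap between the two best potential values. Our exponent does not involve this gap.

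Leslie and Marden \cite{LM} study equilibrium selection with noisy rewards. Ali, Coucheney and Coupechoux \cite{ACC} prove convergence for noise with a finite moment generating function, using a coordinator and growing sample averages. Bouttier and Gavra \cite{BG} obtain rates for centralized annealing with growing batches of bounded observations. Our sensors act concurrently and store no estimates.

Several ingredients have earlier origins. Cover \cite{Cover} solved the two-armed Bernoulli bandit with a clock and two rounds of recall, by waiting for runs. Koplowitz \cite{Kop} showed that a clocked tester needs more states than hypotheses, and our result on one round of recall is a game version of this fact; see also the survey \cite{BOS}. Amplifying a small bias by nested AND and OR tests in constant memory is used by Brody and Verbin \cite{BV}. Recent actions serve as memory in Hart and Mas-Colell \cite{HM}, and players test proposed models in Foster and Young \cite{FY}. Dissatisfaction spreads through payoffs in Marden, Young and Pao \cite{MYP}, where interdependence is assumed. Here the interdependence we need follows from the existence of a potential.

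The paper makes the following contributions:
\begin{itemize}
\item a rule with three rounds of recall and error probability at most $k^{-1/n+o(1)}$ in every noisy constrained potential game (Theorem \ref{thm:three}),
\item a rule with the same recall as PIPIP that converges in all these games without any tuning (Theorem \ref{thm:two}), and
\item lower bounds showing that the exponent and both amounts of recall are best possible (Theorem \ref{thm:lower}).
\end{itemize}

\section{Sensor Networks and Environment}

\subsection{Sensors and Actions}

Sensor $i\in\{1,\dots,n\}$ has a finite action set $\A_i=\{1,\dots,|\A_i|\}$ with $|\A_i|\ge2$. Let $\A=\prod_i\A_i$ and $N=|\A|$. All sensors act in every round $k=0,1,\dots$, subject to $a_i(k+1)\in\C_i(a_i(k))$.

\begin{assumption}\label{as:1}
For all $i$ and $g,h\in\A_i$, we have $g\in\C_i(g)$, and $h\in\C_i(g)$ iff $g\in\C_i(h)$. The resulting graph on $\A_i$ is connected.
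\end{assumption}

These are the conditions used in \cite{HWF}, without the requirement $|\C_i(g)|\ge3$. For each action $g$ we fix a neighbor $g'\in\C_i(g)\setminus\{g\}$.

\subsection{Environment and Measurements}

The environment is a random process $\omega(0),\omega(1),\dots$ that the sensors do not influence. In round $k$, sensor $i$ obtains the \emph{reading} $y_i(k)=u_i(a(k),\omega(k))\in\mathbb R$.

\begin{assumption}\label{as:2}
The environment is stationary, and $\E|u_i(a,\omega(0))|<\infty$ for all $i$ and $a$. There are numbers $\vartheta(j)$ with $\Theta:=\sum_{j\ge1}\vartheta(j)<\infty$ such that, almost surely,
\[
|\Pr[G\mid\omega(0),\dots,\omega(k)]-\Pr[G]|\le\vartheta(j)
\]
for every $k$ and every event $G$ determined by $(\omega(t))_{t\ge k+j}$.
\end{assumption}

Examples are exact utilities, i.i.d.\ integrable noise, and integrable readings driven by a stationary, irreducible, aperiodic, finite hidden Markov chain. The noise may depend on the action and be correlated across sensors.

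\begin{definition}
A \emph{payoff-based rule} draws $a_i(k)$, using private independent randomness, from a distribution determined by $i$, $k$ and the earlier actions and readings of sensor $i$. It has \emph{recall} $r$ if it uses only the actions and readings of the last $r$ rounds.
\end{definition}

A rule of recall $r$ thus has no other internal state. As in \cite{HWF,Cover}, the round counter is not counted as memory. PIPIP has recall two.

\section{Global Objective and Utility Function}

The utility of sensor $i$ is its mean reading $U_i(a)=\E\,u_i(a,\omega(0))$.

\begin{definition}
The game is a \emph{constrained potential game} with potential $\phi$ if, for all $i$, $a$ and $b_i\in\C_i(a_i)$,
\begin{equation}\label{eq:pot}
U_i(b_i,a_{-i})-U_i(a)=\phi(b_i,a_{-i})-\phi(a).
\end{equation}
\end{definition}

Summing along a path shows that \eqref{eq:pot} then holds for every $b_i\in\A_i$. In the monitoring problem of \cite{HWF}, $u_i=W-W^{-i}$, where $W$ is the global objective and $W^{-i}$ does not depend on $a_i$. This gives $\phi(a)=\E\,W(a,\omega(0))$.

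We exclude the trivial case of constant $\phi$ and write
\[
\A^*=\arg\max\phi,\qquad \delta=\max\phi-\max_{a\notin\A^*}\phi(a),\qquad \err(k)=\Pr[a(k)\notin\A^*].
\]
A rule \emph{converges} in a game if $\err(k)\to0$.

\section{Learning Algorithms}

Both algorithms start from an arbitrary $a(0)$ and divide the later rounds into epochs $m=1,2,\dots$ of deterministic length. In epoch $m$ they use
\[
B=B_m=2+\lfloor(\log m)^{1/4}\rfloor,\qquad L=B^{11}.
\]
We write $[y]_B$ for the point of $[-B,B]$ nearest to $y$, and $y^\pm=\max\{\pm y,0\}$.

\subsection{Three Rounds of Recall}

A \emph{proposal} consists of a nonempty set $T$ of sensors, distinct labels $\alpha_i,b_i\in\{1,\dots,B\}$ for each $i\in T$, and a table
\[
\hat U_i(S)\in B^{-1}\mathbb Z\cap[-B,B],\qquad i\in T,\ S\subseteq T.
\]
The entry $\hat U_i(S)$ is a guess of the utility of $i$ after the sensors $j\in S$ move from $\alpha_j$ to $b_j$. The proposal is \emph{admissible} if the following hold.
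\begin{itemize}
\item[] \textbf{(P1)} $\sum_{i\in T}\big(\hat U_i(T\cap[1,i])-\hat U_i(T\cap[1,i-1])\big)>0$.
\item[] \textbf{(P2)} For every nonempty $J\subsetneq T$ there are $i\in J$ and $S\subseteq T$ with $|\hat U_i(S)-\hat U_i(S\cap J)|\ge10/B$.
\end{itemize}
Condition (P1) predicts a gain in potential. Condition (P2) predicts that an incomplete group will notice that someone is missing. Epoch $m$ has one \emph{session} for each admissible proposal, in a fixed order. The list depends only on $n$ and $m$, so the current proposal is a known function of the round.

The \emph{window} of a sensor is the triple of its last three actions. A sensor is \emph{at rest} if its window is constant, and \emph{active} otherwise. A sensor at rest always repeats its action, except when it wakes up in Step 1 below. Active sensors use two routines.

\smallskip\noindent\textbf{$\Go(g,\ell)$.} For $\ell$ rounds, travel as follows. If the last two actions differ, repeat the last one. Otherwise step along a fixed shortest path to $g$, or step to $g'$ if already at $g$. Then land in three rounds: play $g$; play $g'$ if the two oldest entries of the current window differ, and $g$ otherwise; repeat the last action.

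\smallskip\noindent\textbf{Check$(S,\sigma,w)$}, where $S\subseteq T$ and $\sigma=\pm1$. Sensor $i$ sets $g=b_i$ if $i\in S$, and $g=\alpha_i$ otherwise.
\begin{enumerate}
\item Execute $\Go(g,2B+1)$.
\item Execute $\lceil e^{3B^3}\rceil$ \emph{runs}, each made of $L$ probing cycles and one closing cycle. A cycle lasts three rounds, in which the sensor plays one of the words
\[
\textsf{up}=(g,g',g'),\qquad\textsf{down}=(g,g',g),\qquad\textsf{yes}=(g,g,g').
\]
In a probing cycle, \textsf{down} and \textsf{yes} are repeated. The word \textsf{up} is repeated with probability
\begin{equation}\label{eq:probe}
\exp\big(-B^2(3B-Z)/L\big),\qquad Z=\sigma\big([y]_B-\hat U_i(S)\big)+w/B,
\end{equation}
and is otherwise replaced by \textsf{down}. Here $y$ is the reading in the first round of the current cycle. In a closing cycle, \textsf{down} becomes \textsf{up}, while \textsf{up} and \textsf{yes} become \textsf{yes}.
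\item Execute $\Go(\alpha_i,2B)$.
\end{enumerate}
We use $w\in\{2,4\}$, so $|Z|\le3B$ and \eqref{eq:probe} is a probability. A \emph{$w$-sweep} executes Check$(S,\sigma,w)$ for every pair $(S,\sigma)$ in a fixed order.

\medskip\noindent\textbf{Algorithm 1 (one session).}
\begin{itemize}
\item[] \textbf{Step 1.} All sensors repeat their actions for two rounds. In the third round, each $i\in T$ that is at $\alpha_i$ and has $b_i\le|\A_i|\le B$ \emph{wakes up} with probability $\ve=\min\{1,(B^5/m)^{1/n}\}$ by playing $\alpha_i'$. In the fourth round all sensors repeat their actions.
\item[] \textbf{Step 2.} Execute $B^5$ sweeps with $w=2$.
\item[] \textbf{Step 3.} Execute $nB^5$ sweeps with $w=4$.
\item[] \textbf{Step 4.} Execute $\Go(b_i,2B)$.
\end{itemize}

\begin{theorem}\label{thm:three}
Algorithm 1 is a payoff-based rule of recall three. For every constrained potential game satisfying Assumptions \ref{as:1} and \ref{as:2}, there is a constant $C$ such that
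\[
\err(k)\le k^{-1/n}\exp\big(C(\log k)^{3/4}\big)\qquad\text{for all }k\ge2.
\]
\end{theorem}

A sensor needs the counter, the number $n$, its own action graph and, unlike in PIPIP, its own index. It needs no bound on $D$, the utilities, the gap or the noise.

\subsection{Two Rounds of Recall}

The next rule has the recall of PIPIP and uses neither $n$ nor indices. It spreads the acceptance decision over many rounds, during which the sensor alternates between its old and new actions.

\medskip\noindent\textbf{Algorithm 2.} Epoch $m$ has $2L+1$ rounds. Let $k$ be its $r$th round.
\begin{itemize}
\item If $r=1$, then with probability $m^{-1/2}$ \emph{explore} a uniformly chosen action in $\C_i(a_i(k-1))\setminus\{a_i(k-1)\}$. Otherwise play $a_i(k-1)$.
\item If $r$ is even, play $a_i(k-2)$.
\item If $r\ge3$ is odd, play $a_i(k-2)$ with probability
\[
\exp\Big(-\frac{\beta_m}{L}\min\{B,\ y_i(k-1)^++y_i(k-2)^-\}\Big),
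\]
and otherwise play $a_i(k-1)$.
\end{itemize}

\begin{theorem}\label{thm:two}
Consider a constrained potential game satisfying Assumptions \ref{as:1} and \ref{as:2}, and set $\Lambda=\max\phi-\min\phi+2\max_{i,a}\E|u_i(a,\omega(0))|$. Let $\beta_m=\sqrt{\log m}$, or let $\beta_m=\lambda\log m$ with $0<\lambda<1/(2\Lambda)$. Then Algorithm 2 satisfies
\[
\err(k)\le\exp\big(-(\delta-o(1))\beta_k\big).
\]
In particular, the first choice converges in every such game.
\end{theorem}

\subsection{Limits of Payoff-based Rules}

Fix $\delta\in(0,1)$ and $p=(1-\delta)/2$. For $b\in\A$, let $\Gamma_b$ be the game in which all sensors receive the same Bernoulli reading, drawn afresh in each round, with mean $1-p$ at $b$ and $p$ elsewhere. It has the unique maximizer $b$ and gap $\delta$.

\begin{theorem}\label{thm:lower}
In (i) and (iii), let $n$ and the action graphs be arbitrary.
\begin{enumerate}
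\item[(i)] There are two potential games with independent Bernoulli readings such that every payoff-based rule that converges in the second has $\sum_k\err(k)^n=\infty$ in the first. Hence no rule guarantees $\err(k)=O(k^{-\gamma})$ with $\gamma>1/n$.
\item[(ii)] Let $n=1$, $|\A|=2$ and $\delta\le1/5$. If a rule of recall two converges in both games $\Gamma_b$, then in one of them $\err(k)\ge k^{-200\delta}$ for infinitely many $k$.
\item[(iii)] No rule of recall one converges in all the games $\Gamma_b$, $b\in\A$.
\end{enumerate}
\end{theorem}

Part (ii) extends to any $n$ by adding sensors that read zero and affect nobody. Thus no positive exponent holds for recall two over all games satisfying Assumptions \ref{as:1} and \ref{as:2}.

Part (i) also holds with exact readings, if the rule must still converge after the game changes at an arbitrary fixed round. Such changes are an intended application in \cite{HWF}. Both our algorithms tolerate them, because the estimates below hold conditionally on the past.

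\section{Convergence Analysis}

Let $\F_k$ be generated by the environment and the sensors' random draws up to round $k$. ``For large $m$'' means beyond a deterministic threshold that depends on the game and the environment.

\subsection{Preliminary: Exponential Averages}

Both algorithms rely on the fact that the chance of surviving many mild tests is governed by a mean.

\begin{lemma}\label{lem:avg}
Divide the rounds after round $t$ into cycles of equal length. Let $Z_l$ be a fixed function of the environment during cycle $l$, with $|Z_l|\le M$ and mean $\mu$. With $c_0=2+4\Theta$, for every real $\theta$,
\[
\Big|\log\E\Big[\exp\Big(\frac\theta L\sum_{l=1}^LZ_l\Big)\Bigm|\F_t\Big]-\theta\mu\Big|\le\frac{c_0|\theta|M+c_0^2\theta^2M^2}{L}.
\]
\end{lemma}
\begin{IEEEproof}See Appendix \ref{app:avg}.\end{IEEEproof}

\subsection{Auxiliary Results}

We begin with Algorithm 1. The \emph{home} is the joint action just before a session. If the home is $x$, let $x^S$ be obtained by replacing $x_i$ with $b_i$ for all $i\in S$.

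\begin{lemma}\label{lem:code}
Algorithm 1 respects the constraints and has recall three. Suppose that Check$(S,\sigma,w)$ starts with active set $J$. Then the joint action in the first round of each of its cycles is $x^{S\cap J}$. A sensor $i\in J$ remains active after the check if it reaches \textsf{yes}. Otherwise it \emph{withdraws}, that is, comes to rest at $x_i$. If Step 4 starts with active set $J$, the next home is $x^J$.
\end{lemma}
\begin{IEEEproof}See Appendix \ref{app:code}.\end{IEEEproof}

Let $U_i^B(a)=\E[u_i(a,\omega(0))]_B$ be the mean clipped reading. By dominated convergence, $U_i^B\to U_i$ as $B\to\infty$. For a nonempty active set $J$, define its \emph{discrepancy}
\[
d(J)=B\max_{i\in J,\ S\subseteq T}\big|U_i^B(x^{S\cap J})-\hat U_i(S)\big|.
\]

\begin{lemma}\label{lem:session}
For large $m$, consider any session of epoch $m$ and condition on the history through its Step 1. With probability at least $1-e^{-B^5/2}$, both of the following hold:
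(a) the next home has potential at least $\phi(x)$;
(b) if all of $T$ woke up and $d(T)\le1$, the next home is $x^T$.
\end{lemma}
\begin{IEEEproof}See Appendix \ref{app:session}.\end{IEEEproof}

\begin{lemma}\label{lem:exists}
For large $m$ and every $x\notin\A^*$, there is an admissible proposal with $\alpha_i=x_i$ and $b_i\in\A_i$ for all $i\in T$, such that $d(T)\le1$ and $\phi(x^T)>\phi(x)$.
\end{lemma}
\begin{IEEEproof}See Appendix \ref{app:exists}.\end{IEEEproof}

Under Algorithm 2 the joint actions need not form a Markov chain, so we need an annealing estimate that allows dependence on the history. It uses symmetric barrier heights, as in Hajek \cite{Hajek}. Let $V=\max\phi-\phi$. Call $(a,b)$ an \emph{edge} if $b\ne a$ arises from $a$ by one allowed move of one sensor. Let $h$ be a symmetric function with $V(a)\le h(a,b)\le\Lambda$, and with $h=\Lambda$ off the edges. Given $\ve\in(0,1]$, $\beta>0$ and $K\ge N$, call a probability vector $q$ on $\A$ \emph{allowed at $a$} if
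\begin{equation}\label{eq:allowed}
\begin{aligned}
q(b)&\le K\ve e^{-\beta(h(a,b)-V(a))}&&\text{for all }b\ne a,\\
q(b)&\ge K^{-1}\ve e^{-\beta(h(a,b)-V(a))}&&\text{for all edges }(a,b).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:anneal}
Let $X_0,\dots,X_M$ be an adapted process on $\A$ such that the conditional law of $X_{s+1}$ given the past is always allowed at $X_s$. With $R=(NK)^{2N}$ and $\tau=\lceil2N^2KR\,e^{\beta\Lambda}/\ve\rceil$,
\[
\Pr[X_M\notin\A^*]\le2^{-\lfloor M/\tau\rfloor}+NRe^{-\beta\delta}(1+\log M).
\]
\end{lemma}
\begin{IEEEproof}See Appendix \ref{app:anneal}.\end{IEEEproof}

The last lemma limits what recall two can extract from a fixed sequence of actions.

\begin{lemma}\label{lem:sens}
Fix $y_0\in\{0,1\}$ and functions $f_r:\{0,1\}^2\to[0,1]$. Let $Q$ and $Q'$ be the values of $\E\prod_{r=1}^{\ell}f_r(y_{r-1},y_r)$ under two laws in which $y_1,\dots,y_\ell$ are independent Bernoulli variables with means in $\{p,1-p\}$, where $p=(1-\delta)/2$. Then $Q'\ge Q^{1+4\delta/p^3}$.
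\end{lemma}
\begin{IEEEproof}See Appendix \ref{app:sens}.\end{IEEEproof}

\subsection{Proof of Theorems}

\subsection*{Proof of Theorem \ref{thm:three}}

The claim about recall is in Lemma \ref{lem:code}. Epoch $m$ has at most $H_m=2^nB^{2n}(2B^2+1)^{n2^n}$ sessions, a polynomial in $B$.

Call an epoch \emph{good} if it starts with a home in $\A^*$, or if one of its sessions strictly increases the potential of the home. For large $m$, epoch $m$ is good with conditional probability at least $B_m^5/(4m)$. Indeed, suppose it starts at $x\notin\A^*$, and take the session given by Lemma \ref{lem:exists}. Nobody wakes up earlier in the epoch with probability at least $1-nH_m\ve\ge1/2$. All of $T$ then wakes up with probability at least $\ve^n$. The move succeeds with probability at least $1/2$ by Lemma \ref{lem:session}(b).

Fix a large $m$ and $B=B_m$. For $m/2\le m'\le m$ we have $B_{m'}\ge B-1$. Divide the epochs $\lceil m/2\rceil,\dots,m-1$ into $N$ groups of at least $m/(3N)$ epochs each. By Lemma \ref{lem:session}(a), the probability that some session in epochs $\lceil m/2\rceil,\dots,m$ lowers the potential, or that some group has no good epoch, is at most
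\[
mH_me^{-(B-1)^5/2}+Ne^{-(B-1)^5/(12N)}.
\]
Since $\log m\le B^4$, this is at most $m^{-2}$ for large $m$. Outside this event the potential is nondecreasing over these epochs, so it increases at most $N-1$ times. One of the $N$ good epochs therefore starts in $\A^*$, and every home in epoch $m$ lies in $\A^*$.

Let round $k$ belong to epoch $m$. Unless someone wakes up in the session containing $k$, the joint action $a(k)$ is the home. Hence
\[
\err(k)\le n(B^5/m)^{1/n}+m^{-2}.
\]
Each of the first $m$ epochs has length at most $e^{3B^3}$ times a polynomial in $B$. Thus $m\le k\le m\exp(O((\log k)^{3/4}))$. This proves the bound for large $k$, and enlarging $C$ covers the remaining rounds. \hfill$\blacksquare$

\subsection*{Proof of Theorem \ref{thm:two}}

Let $X_m$ be the joint action just before epoch $m$. A sensor that does not explore keeps its action throughout the epoch. An explorer alternates between its new and old actions until it first fails a test in an odd round, and then stays at the old one. It ends at the new action iff it passes all $L$ tests.

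For an edge $(a,b)$ with mover $i$, let
\[
c(a,b)=\E\,u_i(a,\omega(0))^++\E\,u_i(b,\omega(0))^-.
\]
Then $c(a,b)-c(b,a)=U_i(a)-U_i(b)=V(b)-V(a)$. So $h(a,b):=V(a)+c(a,b)$ is symmetric and at most $\Lambda$. Set $h=\Lambda$ off the edges.

Suppose that $X_m=a$ and only $i$ explores, choosing $b_i$. It passes all tests with probability equal to the conditional mean of $\exp(-\frac{\beta_m}L\sum_{l=1}^LZ_l)$, where
\[
Z_l=\min\{B,\ u_i(a,\omega_{2l})^++u_i(b,\omega_{2l-1})^-\}
\]
and $\omega_r$ is the environment in the $r$th round of the epoch. We have $\E Z_l\to c(a,b)$ and $\beta_m=O(B^4)$. By Lemma \ref{lem:avg}, the probability is $e^{-\beta_m(c(a,b)+o(1))}$, uniformly in the past.

Now fix a large $m$ and set $\ve=m^{-1/2}$ and $\beta=\beta_m$. For both schedules there is $\nu>0$ with $e^{\beta\Lambda}\le m^{1/2-\nu}$. In an epoch $m'\in[m/2,m]$, the exploration probability lies in $[\ve,\sqrt2\ve]$ and $\beta_{m'}=\beta-O(1)$. Two or more sensors explore with probability at most $2n^2\ve^2\le2n^2\ve e^{-\beta\Lambda}$. The transitions in these epochs therefore satisfy \eqref{eq:allowed} with a deterministic $K=e^{o(\beta)}$.

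Apply Lemma \ref{lem:anneal} to the $M=\lfloor m/2\rfloor$ transitions preceding $X_m$. Since $\tau\le m^{1-\nu+o(1)}$ and $\log m=e^{o(\beta)}$, we get $\Pr[X_m\notin\A^*]\le e^{-(\delta-o(1))\beta}$. Exploration during epoch $m$ adds at most $n\ve\le ne^{-\beta\delta}$. Finally, $\beta_k/\beta_m\to1$ for $k$ in epoch $m$, because epoch lengths are polylogarithmic. \hfill$\blacksquare$

\subsection*{Proof of Theorem \ref{thm:lower}}

(i) We use a change of measure, as is standard for bandits \cite{LR}. Choose $a^0,b\in\A$ that differ in every coordinate, and let
\[
U_i(a)=\frac14+\frac1{4n}\mathbf 1\{a_i=a_i^0\},\qquad U_i'(a)=U_i(a)+\frac13\mathbf 1\{a=b\}.
\]
Readings are Bernoulli with these means, drawn independently for each sensor and round. The first game has potential $\phi(a)=|\{i:a_i=a^0_i\}|/(4n)$, maximized only at $a^0$. The second has potential $\phi(a)+\frac13\mathbf 1\{a=b\}$, maximized only at $b$.

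In the first game the sensors' trajectories are independent, so $\Pr[a(k)=b]\le\err(k)^n$. If these bounds are summable, there are $k_0$ and a history through round $k_0$, of positive probability, after which $b$ is avoided forever with positive probability. That history also has positive probability in the second game. The games agree off $b$, so the conditional probability of avoiding $b$ forever is the same in both. The rule therefore does not converge in the second game. For exact readings, the same argument applies when the first game is replaced by the second after round $k_0$.

(ii) Write $\bar b$ for the action other than $b$. Say that the sensor \emph{pauses} at $b$ in round $s$ if $a(s-1)=a(s)=b$. A \emph{crossing from $b$} on $[s,t]$ is a pause at $b$ in round $s$ whose next pause is at $\bar b$ in round $t$. A crossing determines all actions in $[s,t]$, since the sensor must alternate between pauses.

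Condition on the actions through round $s$ and the readings through round $s-1$, with a pause at $b$ in round $s$. The probability of the crossing then has the form in Lemma \ref{lem:sens}, with $y_0=y(s-1)$. Let $\rho_b(s,t)$ be its value in $\Gamma_{\bar b}$, maximized over $y_0$.

Choose $s_0$ so that, for $s\ge s_0$ and both $b$, the sensor pauses at $b$ in round $s$ of $\Gamma_b$ with probability at least $1-p/2$. Each value of $y(s-1)$ has probability at least $p$. By Lemma \ref{lem:sens}, in $\Gamma_b$,
\begin{equation}\label{eq:cross}
\Pr[\text{crossing from $b$ on }[s,t]]\ge\tfrac p2\,\rho_b(s,t)^{1+\kappa},\qquad\kappa=4\delta/p^3\le63\delta.
\end{equation}

Let $\rho(t)=\sum_b\sum_{s_0\le s<t}\rho_b(s,t)$. We claim that $\sum_t\rho(t)=\infty$. Otherwise pick $s\ge s_0$ with $\sum_{t>s}\rho(t)<1$. A pause at $b$ in round $s$ has positive probability in $\Gamma_b$, hence also in $\Gamma_{\bar b}$. By a union bound, with positive probability in $\Gamma_{\bar b}$ no crossing from $b$ follows it. This contradicts convergence.

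For large $k$, let $j$ be the largest integer with $\sum_{t=j}^k\rho(t)\ge1/2$. Choose $b$ whose terms contribute at least $1/4$ to this sum. There are at most $k^2$ such terms, so those with $\rho_b(s,t)\ge k^{-3}$ contribute at least $1/4-1/k$.

For each of the latter, consider the event in $\Gamma_b$ that a crossing from $b$ occurs on $[s,t]$ and no crossing back occurs within $[t,k]$. Since $\sum_{t'=j+1}^k\rho(t')<1/2$, its probability is at least half the bound \eqref{eq:cross}. On this event, $s$ is the last pause at $b$ up to round $k$. The events are therefore disjoint and exclude a pause at $b$ in round $k$. Hence, in $\Gamma_b$,
\[
\err(k-1)+\err(k)\ge\frac p4\Big(\frac14-\frac1k\Big)k^{-189\delta}.
\]
One value of $b$ occurs for infinitely many $k$, which proves (ii).

(iii) Suppose that a rule of recall one converges in every $\Gamma_b$. Let $\rho_t(a)$ be the probability that $a(t+1)\ne a$ given $a(t)=a$ and the common reading, maximized over that reading. In each game, the probability of leaving $a$ after round $t$ lies in $[p\rho_t(a),\rho_t(a)]$. Put $\rho_t=\sum_a\rho_t(a)$. As in (ii), $\sum_t\rho_t=\infty$, since otherwise play would stay forever at a wrong joint action with positive probability.

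Let $j$ be the largest integer with $\sum_{t=j}^{k-1}\rho_t\ge1/2$. Then $j\to\infty$ as $k\to\infty$, and some $b$ has $\sum_{t=j}^{k-1}\rho_t(b)\ge1/(2N)$. In $\Gamma_b$, the events
\[
\{a(t)=b\ne a(t+1)=\dots=a(k)\},\qquad j\le t<k,
\]
are disjoint. For large $k$, each has probability at least $\frac12\cdot p\rho_t(b)\cdot\frac12$. So for every large $k$, one of the $N$ games has $\err(k)\ge p/(8N)$, a contradiction. \hfill$\blacksquare$

\section{Case Study: Binary Detections}

The games $\Gamma_b$ describe a detector that errs with probability $p$. PIPIP does not converge in them, however small $p>0$ is. To see this, suppose that $a(k-1)=a(k)=b$, and consider the next $\lceil k^{1/(n(D+1))}\rceil$ rounds. The probability of exactly one exploration in this period tends to $ne^{-n}$. With probability $p$ the explorer then reads $1$, keeps its new action, and remains there. Convergence would thus imply $\limsup_k\err(k)\ge pne^{-n}$, a contradiction.

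For one sensor with two actions and $\delta\le1/5$, we have $\Lambda=1+2\delta$, so Theorem \ref{thm:two} applies with $\lambda=1/3$. The best exponent achievable in both games with recall two therefore lies between $\delta/3$ and $200\delta$. One more round of recall gives exponent $1$ for every $\delta$.

\section{Conclusions}

We have shown that $1/n$ is the optimal worst-case exponent for payoff-based learning of potential maximizers from noisy readings. Two rounds of recall are necessary and sufficient for convergence, and three are necessary and sufficient for this exponent.

The bounds are asymptotic. Algorithm 1 enumerates a very large family of tables and relies on an exactly shared counter, so it establishes what is achievable and is not meant as a practical controller. Rules tuned to a restricted class of games may also be faster on that class.

\appendices

\section{Proof of Lemma \ref{lem:avg}}\label{app:avg}

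Let $\mathcal G_j$ be the history through cycle $j$, with $\mathcal G_0=\F_t$. Consider the martingale $Y_j=\E[\sum_{l=1}^L(Z_l-\mu)\mid\mathcal G_j]$. By Assumption \ref{as:2}, $\sum_{l>j}|\E[Z_l\mid\mathcal G_j]-\mu|\le2M\Theta$. Hence $|Y_0|\le c_0M$ and $|Y_j-Y_{j-1}|\le c_0M$. Jensen's inequality, and Hoeffding's lemma applied to each increment, give
\[
0\le\log\E\big[e^{\theta(Y_L-Y_0)/L}\mid\mathcal G_0\big]\le\frac{\theta^2c_0^2M^2}{2L}.
\]
Adding $\theta Y_0/L$ proves the lemma.

\section{Proof of Lemma \ref{lem:code}}\label{app:code}

Call a nonconstant window \emph{type I} if its two oldest entries agree, and \emph{type II} if its two newest entries agree.

Each travel round of $\Go(g,\ell)$ exchanges the two types, and every second one takes a step. As $\ell\ge2B\ge2|\A_i|$, travel ends at $g$ or $g'$, so the landing is feasible. If travel ends in type I, the landing plays $(g,g',g')$ and no window along the way is constant. If travel ends in type II, it plays $(g,g,g)$. This agrees with the rule for sensors at rest whenever that rule applies.

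An awakened sensor ends Step 1 with the window $(\alpha_i,\alpha_i',\alpha_i')$, of type II. Suppose it begins a check with this window. The first travel has odd length, so it ends in type I, and the sensor lands with the word \textsf{up}.

Every word starts with $g$, while sensors at rest play their home actions. This gives the joint action $x^{S\cap J}$. The windows within a cycle are as follows.
\begin{center}
\begin{tabular}{c|ccc}
previous word & before round 2 & before round 3 (probing) & before round 3 (closing)\\\hline
\textsf{up} & $(g',g',g)$ & $(g',g,g')$ & $(g',g,g)$\\
\textsf{down} & $(g',g,g)$ & $(g,g,g')$ & $(g,g,g')$\\
\textsf{yes} & $(g,g',g)$ & $(g',g,g)$ & $(g',g,g)$
\end{tabular}
\end{center}
None is constant. In each of the first two columns the window identifies the previous word, and in the last column the next action is always $g'$. The choice between \textsf{up} and \textsf{down} is made in round 3, when the reading of round 1 is still recalled. Thus recall three suffices.

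After the last closing cycle the word is \textsf{yes} (type I) or \textsf{up} (type II). The return travel has even length. It therefore leads to $(\alpha_i,\alpha_i',\alpha_i')$ in the first case, and to rest at $\alpha_i=x_i$ in the second. By induction this describes every check. Finally, Step 4 starts in type II and its travel has even length, so it ends at rest at $b_i$.

\section{Proof of Lemma \ref{lem:session}}\label{app:session}

\emph{One check.} Let the active set be $J$ and let $i\in J$. By Lemma \ref{lem:code}, the variables $Z$ in \eqref{eq:probe} are a fixed function of the environment in successive cycles, with stationary mean
\[
\mu=\sigma\big(U_i^B(x^{S\cap J})-\hat U_i(S)\big)+w/B.
\]
Apply Lemma \ref{lem:avg} with $\theta=B^2$ and $M=3B$. For large $m$, a run that starts at \textsf{up} ends at \textsf{yes} with conditional probability between $e^{-3B^3+B^2\mu-1}$ and $e^{-3B^3+B^2\mu+1}$. There are $\lceil e^{3B^3}\rceil$ runs. If $\mu\ge1/B$, sensor $i$ therefore withdraws with probability at most $\exp(-e^{B-1})$. If $\mu\le-1/B$, it remains active with probability at most $2e^{1-B}\le1/2$.

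\emph{One sweep.} Let a $w$-sweep start with active set $J\neq\emptyset$, and follow it until the first withdrawal. If $d(J)\le w-1$, all checks have $\mu\ge1/B$, so a withdrawal occurs with probability at most $n2^{n+1}\exp(-e^{B-1})$. If $d(J)\ge w+1$, some check has $\mu\le-1/B$ for some sensor, so a withdrawal occurs with probability at least $1/2$.

Moreover, $d(J)\ge5$ for every nonempty $J\subsetneq T$. Indeed, the sets $S$ and $S\cap J$ in (P2) produce the same joint action, while their table entries differ by at least $10/B$.

\emph{The session.} Divide Step 3 into $n$ batches of $B^5$ sweeps, and consider three events:
\begin{itemize}
\item Step 2 starts with $J=T$ and $d(T)\ge3$, yet nobody withdraws during it;
\item some batch starts with $\emptyset\ne J\ne T$, yet nobody withdraws during it;
\item somebody withdraws during a $w$-sweep that starts with $d(J)\le w-1$.
\end{itemize}
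Their total probability is at most
\[
(n+1)2^{-B^5}+(n+1)B^5n2^{n+1}\exp(-e^{B-1}),
\]
which is at most $e^{-B^5/2}$ for large $m$. Suppose that none of them occurs.

If Step 3 starts with $J\ne T$, each batch removes a sensor until none is left, and the home is unchanged. If it starts with $J=T$, then $d(T)<3$, so nobody withdraws in Step 3 and the next home is $x^T$. In that case, move the members of $T$ in increasing order and use \eqref{eq:pot} and (P1) to obtain
\[
\phi(x^T)-\phi(x)>-2n\Big(\frac3B+\max_{i,a}|U_i^B(a)-U_i(a)|\Big).
\]
The right side tends to zero, and $\phi$ takes finitely many values. So $\phi(x^T)\ge\phi(x)$ for large $m$, which proves (a). Under the hypothesis of (b), nobody withdraws in either step, and (b) follows.

\section{Proof of Lemma \ref{lem:exists}}\label{app:exists}

Among all $b\in\A$ with $\phi(b)>\phi(x)$, choose one for which $T=\{i:b_i\ne x_i\}$ is smallest. Then $\phi(x^S)\le\phi(x)$ for every $S\subsetneq T$.

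Let $J\subsetneq T$ be nonempty, and suppose that $U_i(x^S)=U_i(x^{S\cap J})$ for all $i\in J$ and $S\subseteq T$. Move the members of $J$ one at a time, starting once from $x^{T\setminus J}$ and once from $x$. The utility increments agree, so \eqref{eq:pot} gives
\[
\phi(x^T)-\phi(x^{T\setminus J})=\phi(x^J)-\phi(x)\le0.
\]
This contradicts $\phi(x^T)>\phi(x)\ge\phi(x^{T\setminus J})$. Hence $U_i(x^S)\ne U_i(x^{S\cap J})$ for some $i\in J$ and $S\subseteq T$.

Let $\hat U_i(S)$ be a grid point nearest to $U_i^B(x^S)$, so that $d(T)\le1$. As $B\to\infty$, we have $\hat U_i(S)\to U_i(x^S)$. Thus (P2) holds for large $m$. The sum in (P1) tends to $\phi(x^T)-\phi(x)>0$, so (P1) holds as well. All labels are eventually at most $B$. As $\A$ is finite, one threshold serves for all $x$.

\section{Proof of Lemma \ref{lem:anneal}}\label{app:anneal}

Let $\mathcal P$ be the compact set of stochastic matrices whose row $a$ is allowed at $a$ for every $a$. It is nonempty: since $K\ge N$, we may put the lower bounds on the edges and the remaining mass on the diagonal. Every $P\in\mathcal P$ is irreducible.

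\emph{Stationary law.} Let $\pi$ be stationary for $P\in\mathcal P$, and set $f(a)=\pi(a)e^{\beta V(a)}$. Order the states so that $f(a^1)\ge\dots\ge f(a^N)$. For $j<N$, let $h_j$ be the minimum of $h$ over pairs with exactly one member in $\{a^1,\dots,a^j\}$. It is attained on an edge. The stationary flows across this cut are equal, so \eqref{eq:allowed} gives
\[
f(a^j)K^{-1}\ve e^{-\beta h_j}\le N^2f(a^{j+1})K\ve e^{-\beta h_j}.
\]
Hence $\max f\le R\min f$. As $\max f\ge1/N$, also $\min f\ge1/(NR)$.

\emph{Hitting times.} Let $F_P(a)$ be the mean time to reach $\A^*$ from $a$, with $F_P=0$ on $\A^*$. For an edge $(a,b)$, Kac's formula says that the mean time between successive transitions $a\to b$ is $1/(\pi(a)P(a,b))$. This bounds the mean time from $a$ to $b$, and is at most $NKRe^{\beta\Lambda}/\ve$. Summing along a simple path gives $F_P\le\tau/2$.

Off $\A^*$ we have $PF_P-F_P=-1$. Stationarity therefore yields $\sum_{a\in\A^*}\pi(a)(PF_P)(a)=\pi(\A\setminus\A^*)$, and so
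\begin{equation}\label{eq:exc}
(PF_P)(a)\le NRe^{-\beta\delta}\qquad(a\in\A^*).
\end{equation}

\emph{A common drift function.} Choose $P\in\mathcal P$ to maximize the continuous function $\sum_aF_P(a)$, and put $F=F_P$. We claim that $1+qF\le F(a)$ for every $a\notin\A^*$ and every $q$ allowed at $a$. Otherwise replace row $a$ by $q$ to obtain $P'\in\mathcal P$, and let $Q$ be the restriction of $P'$ to $\A\setminus\A^*$. On that set,
\[
F_{P'}-F=\sum_{j\ge0}Q^j(\mathbf 1+QF-F)
\]
is nonnegative and nonzero, contradicting maximality. The rows at $\A^*$ do not affect $F$. So \eqref{eq:exc} gives $qF\le NRe^{-\beta\delta}$ for every $q$ allowed at a point of $\A^*$.

\emph{Conclusion.} Sum the drift inequality until the process reaches $\A^*$, and use $F\ge1$ off $\A^*$. This gives
\[
\Pr[X_s,\dots,X_{s+t}\notin\A^*\mid\text{past at time }s]\le\frac{F(X_s)}{t+1}.
\]
Applied to successive blocks of length $\tau$, it shows that $\A^*$ is never visited with probability at most $2^{-\lfloor M/\tau\rfloor}$. Applied at time $s+1$, it shows that the last visit occurs at time $s<M$ with probability at most $NRe^{-\beta\delta}/(M-s)$. Summing over $s$ proves the lemma.

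\section{Proof of Lemma \ref{lem:sens}}\label{app:sens}

We may assume $Q>0$. Let $\eta_r=\max(1-f_r)$, with $y_0$ held fixed when $r=1$, and put $\eta_{\ell+1}=0$ and $\eta=\sum_r\eta_r$. Then $\E f_r\le1-p^2\eta_r$. Factors whose indices have the same parity are independent, so
\[
Q^2\le\prod_r\E f_r\le e^{-p^2\eta}.
\]

Change the means from the first law to the second, one variable at a time. With the other variables fixed, let $G(y_r)$ be the product of the at most two factors containing $y_r$. Since $0\le G\le1$,
\[
|G(1)-G(0)|\le(1-\min G)\max G\le(\eta_r+\eta_{r+1})\max G.
\]
The mean of $y_r$ changes by at most $\delta$, and the new expectation of $G$ is at least $p\max G$. The old expectation is therefore at most $1+\delta(\eta_r+\eta_{r+1})/p$ times the new one. Multiplying over $r$ gives
\[
Q\le Q'e^{2\delta\eta/p}\le Q'Q^{-4\delta/p^3},
\]
as required.

\end{document}
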